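# Tight Acceleration Thresholds for Distributed Momentum SGD with Error-Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Zheng, Huang and Kwok combined Nesterov's momentum with error-feedback and two-way compression. Without compression, this momentum reduces the dependence on the condition number from $\kappa$ to $\sqrt\kappa$. We ask how much of that gain their algorithm retains with a $\delta$-approximate compressor, and give matching upper and lower bounds for exact gradients and optimally tuned constant parameters. On smooth strongly convex functions, the number of iterations per digit of accuracy is $\Theta(\sqrt\kappa+(1-\delta)\kappa)$, so every fixed level of compression destroys acceleration in the worst case. On quadratics there is a sharp threshold. The complexity is $\Theta(\sqrt\kappa)$ for $\delta>8/9$, $\Theta(\kappa^{2/3})$ for $\delta=8/9$, and $\Theta(\kappa)$ for $\delta<8/9$. With Polyak's momentum, acceleration on quadratics is lost for every $\delta<1$. Finally, the blockwise sign compressor itself forces complexity $\Omega(\kappa)$ on diagonal quadratics as soon as one block has four coordinates.

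## 1 Introduction

Error-feedback makes biased gradient compression usable by adding the untransmitted part of each message to the next one [2, 3, 4]. Zheng et al. [1] and Tang et al. [5] applied it on both the workers and the server. The algorithm of [1], dist-EF-SGDM, also uses Nesterov's momentum. It has the same leading stochastic rate as full-precision SGD (see [6] for a correction concerning varying stepsizes). However, that rate is attained without momentum too, and it does not reveal whether the momentum still accelerates.

Without momentum, the effect of compression on strongly convex problems is well understood. Stich and Karimireddy [7] treat it as a delay and obtain complexity linear in $\kappa$. Berg Thomsen et al. [8] give tight rates.

Accelerated methods for general contractive compressors rely on further mechanisms. Qian et al. [9] use variance reduction with occasional uncompressed communication. He et al. [10] use several communication rounds per update, and prove an $\Omega(\sqrt\kappa/\delta)$ lower bound for a broad class of algorithms. For quantizers, Lin et al. [11] move the point at which the gradient is evaluated. Closest to our question, Gao et al. [12] observe that their analysis of plain error-feedback requires stepsizes too small to accelerate, and obtain acceleration by adding a second compressed message. Results on relative gradient errors [13] do not settle the question, because the errors of error-feedback cancel over time and scale with the momentum. To our knowledge, neither an accelerated rate nor a lower bound excluding one was known for dist-EF-SGDM.

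This paper determines the worst-case complexity of the unmodified algorithm. (i) On smooth strongly convex functions, we show that it is $\Theta(\sqrt\kappa+(1-\delta)\kappa)$. The lower bound covers all stepsizes and momentum parameters, and uses the algorithm's own zero initialization. (ii) On quadratics, we show that acceleration holds exactly for $\delta>8/9$, and find the complexity throughout the transition. (iii) We prove an $\Omega(\kappa)$ lower bound for the blockwise sign compressor proposed in [1].

**Notations.** The norm $\|\cdot\|$ is Euclidean, and $\nu_\pm=\max(\pm\nu,0)$. The objective $F$ is $L$-smooth and $\lambda$-strongly convex, with minimizer $x_*$ and $\kappa=L/\lambda$. We fix any $\delta_0>0$ and consider $\delta\in[\delta_0,1]$. The positive constants $c,C$, and those hidden in $\asymp$, depend at most on $\delta_0$.

## 2 Related Work: Momentum SGD with Two-Way Error-Feedback

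**Definition 1** [4]. A map $\mathcal C:\mathbb R^d\to\mathbb R^d$ is a $\delta$-approximate compressor if $\|\mathcal C(v)-v\|^2\le(1-\delta)\|v\|^2$ for all $v$.

The blockwise sign compressor of [1] partitions the coordinates into blocks and replaces each block $v$ of size $d_b$ by $(\|v\|_1/d_b)\,\mathrm{sign}(v)$. As in [1], signs take values in $\{-1,1\}$, and we fix either value at zero. This compressor satisfies Definition 1 with $\delta=1/\max_b d_b$.

Acceleration concerns the noiseless part of the convergence rate, so we take exact gradients. All workers in [1] sample the same objective. They then hold identical states, and the method becomes the following for any number of workers.

> **Algorithm 1** (dist-EF-SGDM [1] with exact gradients).
> Input: $x_0$, stepsize $\eta>0$, momentum $\mu\in[0,1)$. Set $m_{-1}=e_0=\tilde e_0=0$. For $t=0,1,\dots$:
>
> 1. Workers set $g_t=\nabla F(x_t)$, $\;m_t=\mu m_{t-1}+g_t$, $\;p_t=\mu m_t+g_t+e_t$, $\;e_{t+1}=p_t-\mathcal C(p_t)$.
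> 2. The server sets $\tilde p_t=\mathcal C(p_t)+\tilde e_t$, $\;\tilde e_{t+1}=\tilde p_t-\mathcal C(\tilde p_t)$.
> 3. Workers set $x_{t+1}=x_t-\eta\,\mathcal C(\tilde p_t)$.

## 3 Acceleration under Error-Feedback

Throughout, we write
$$q=\sqrt{1-\delta},\qquad \gamma=1-\mu,\qquad H=\eta L.$$
For a class of objectives and compressors, define
$$\rho(\eta,\mu)=\sup\,\limsup_{t\to\infty}\|x_t-x_*\|^{1/t},\qquad \tau=\inf_{\eta,\mu}\frac1{(1-\rho(\eta,\mu))_+},$$
where the supremum is over the class and over $x_0$. Thus $\tau$ measures the iterations per digit under the best tuning. We write $\tau_{\rm sc}$ when the class contains all smooth strongly convex objectives and all $\delta$-approximate compressors, in all dimensions. We write $\tau_{\rm quad}$ when the objectives are restricted to quadratics.

The first Lemma restates the error-corrected recurrence of [1] in convenient variables.

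**Lemma 1.** Let $w_t=-\eta m_{t-1}$, $\;y_t=x_0+w_1+\dots+w_t$, and $(a_t,b_t,P_t,\tilde P_t)=-\eta(e_t,\tilde e_t,p_t,\tilde p_t)$. Put $\tilde x_t=y_t+\mu w_t$ and $u_t=\tilde x_{t+1}-\tilde x_t$. Then $w_0=a_0=b_0=0$, and
$$w_{t+1}=\mu w_t-\eta\nabla F(x_t),\qquad x_t=\tilde x_t-a_t-b_t,\tag{1}$$
$$u_t=(1+\mu)w_{t+1}-\mu w_t,\qquad P_t=a_t+u_t,\qquad \tilde P_t=b_t+P_t-a_{t+1},\tag{2}$$
$$\|a_{t+1}\|\le q\|P_t\|,\qquad \|b_{t+1}\|\le q\|\tilde P_t\|.\tag{3}$$

Our lower bounds show that compression prevents $\gamma$ from being small. The next Lemma converts this into a bound on the rate.

**Lemma 2.** Let $\alpha>0$. Suppose that without compression, $\limsup_t|x_t|^{1/t}\le1-\alpha$ on both $\frac\lambda2x^2$ and $\frac L2x^2$, starting from $x_0=1$. Then
$$H<2,\qquad \alpha^2\le \frac H\kappa,\qquad \alpha\le\frac{2H}{\kappa\gamma},\qquad \alpha\le\gamma+\frac H\kappa .$$

### 3.1 Smooth Strongly Convex Objectives

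**Proposition 1.** There is an absolute constant $c_1>0$ with the following property. If $H<2$ and
$$\max\{\gamma,\eta\lambda\}\le c_1(1-\delta)H,$$
then Algorithm 1 fails to converge for some $\delta$-approximate compressor, some $x_0$, and some $C^\infty$, $L$-smooth, $\lambda$-strongly convex $F$ on $\mathbb R^5$. Moreover, $0.99A\preceq\nabla^2F\preceq1.01A$ everywhere, for a constant matrix $A$.

The counterexample couples a slow rotation to a fast one. The slow rotation makes the messages long, which permits compression errors large enough to drive the fast rotation. A small non-quadratic term then returns energy to the slow rotation.

Cycles were used to rule out convergence or acceleration of the uncompressed heavy-ball method in [14, 15], and mixtures of frequencies appear in the analysis of the uncompressed Nesterov method in [16]. Here the orbit is sustained by the compressor, which is constructed adversarially.

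**Theorem 1.** For all $\kappa\ge1$,
$$\tau_{\rm sc}\asymp\sqrt\kappa+(1-\delta)\kappa .$$
In particular, let $\theta=c/(\sqrt\kappa+(1-\delta)\kappa)$, $\;\eta=2\theta^2/\lambda$ and $\mu=(1-\theta)/(1+\theta)$. Then
$$\|x_t-x_*\|^2\le C\kappa(1-\theta)^t\|x_0-x_*\|^2 .$$

Full acceleration therefore holds if and only if $1-\delta=O(\kappa^{-1/2})$. By Proposition 1, the textbook choice $\eta=1/L$, $\mu=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$ can fail to converge once $\kappa\ge C(1-\delta)^{-2}$.

### 3.2 Quadratic Objectives

Although the function in Proposition 1 is nearly quadratic, exact quadratics behave differently.

**Theorem 2.** Let $\nu=\delta-8/9$. For all $\kappa\ge1$,
$$\tau_{\rm quad}\asymp\begin{cases}\min\{\sqrt{\kappa/\nu},\ \kappa^{2/3}\},&\nu>0,\\[2pt] \kappa^{2/3}+|\nu|\kappa,&\nu\le0.\end{cases}$$

The value $8/9$ has a simple explanation. Nesterov's direction equals $m_t+\mu(m_t-m_{t-1})$, so it extrapolates the momentum by about one step. This is the gradient correction studied in [17]. On the other hand, error-feedback with $\mathcal C(v)=(1-q)v$ is a moving average with mean delay $q/(1-q)$. The two compression stages use up the one-step lead exactly when $q=1/3$. The upper bound shows that no other compressor is worse by more than a constant factor.

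Polyak's momentum has no such lead.

**Proposition 2.** If $p_t=m_t+e_t$ is used in Algorithm 1, then $\tau_{\rm quad}\ge c\sqrt{1-\delta}\,\kappa$.

### 3.3 Blockwise Compressor

The preceding lower bounds choose the compressor. The next one holds for dist-EF-blockSGDM, the algorithm used in the experiments of [1].

**Theorem 3.** Fix a partition with a block of size at least $4$, and use the blockwise sign compressor. On diagonal quadratics, $\tau\ge c_2\kappa$ for an absolute constant $c_2>0$.

By Theorem 1, the order in $\kappa$ is tight for each fixed partition.

## 4 Conclusion

We determined when Nesterov's momentum accelerates two-way error-feedback. The condition is $1-\delta=O(\kappa^{-1/2})$ on smooth strongly convex functions, and $\delta>8/9$ on quadratics. The blockwise sign compressor does not accelerate in the worst case once a block has four coordinates. These results concern Algorithm 1 with constant parameters, and they explain why the methods of [9–12] modify plain error-feedback. Our upper bounds do not cover gradient noise, and we have not tracked the constants as $\delta\to0$.

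## A Proof of Lemmas 1 and 2

In all proofs, $x_*=0$ and $F(0)=0$. We replace $\mathcal C$ by $v\mapsto-\eta\,\mathcal C(-v/\eta)$, so that $a_{t+1}=P_t-\mathcal C(P_t)$ and $b_{t+1}=\tilde P_t-\mathcal C(\tilde P_t)$. This replacement is a bijection of the $\delta$-approximate compressors. It changes the sign compressor only in the convention at zero.

**Lemma 1.** The recursion for $w_t$ is that for $m_t$, rescaled. Also,
$$-\eta(\mu m_t+g_t)=(1+\mu)w_{t+1}-\mu w_t=u_t .$$
This gives (2), and (3) is Definition 1. Finally,
$$x_{t+1}-x_t=\tilde P_t-b_{t+1}=u_t+(a_t+b_t)-(a_{t+1}+b_{t+1}),$$
and summing over $t$ gives (1). ∎

**Lemma 2.** Take $\eta F(x)=hx^2/2$ and, for later use, $\mathcal C(v)=(1-q)v$. On generating functions in $z$, the momentum step multiplies by $\frac{1+\mu-\mu z}{1-\mu z}$ and each compression stage by $\frac{1-q}{1-qz}$. Hence
$$\sum_{t\ge0}x_tz^t=\frac{x_0(1-qz)^2(1-\mu z)}{(1-z)(1-qz)^2(1-\mu z)+h(1-q)^2z(1+\mu-\mu z)}.\tag{4}$$

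Set $q=0$. The denominator becomes
$$1-(1+\mu)(1-h)z+\mu(1-h)z^2=(1-r_1z)(1-r_2z).$$
If $\mu>0$, its value at $z=1/\mu$ is $h\ne0$. So there is no cancellation, and $|r_i|\le1-\alpha$. The denominator must then be positive at $z=-1$, which gives $h<2$. Take $h=H$ for the first claim.

Now take $h=H/\kappa$ and put $s_i=1-r_i$. Then
$$s_1s_2=h,\qquad s_1+s_2=\gamma+(1+\mu)h,\qquad \alpha\le\operatorname{Re}s_i\le|s_i|.$$
These give $\alpha^2\le h$ and $\alpha\le\gamma+h$. Since $\max_i|s_i|\ge\gamma/2$, they also give $\alpha\le2h/\gamma$. ∎

## B Proof of Proposition 1

All constants in this proof are absolute. Put
$$\Omega=c_0\sqrt H,\qquad n=\lceil C_1/q\rceil,\qquad \omega=\Omega/n,$$
where $c_0$ is small and $C_1\ge1$ is large. Once these are fixed, choose $c_1=c_0^2/(8C_1^2)$. The hypothesis then gives $\max\{\gamma,\eta\lambda\}\le\omega^2/2$.

**Step 1: the objective.** Identify $\mathbb R^2$ with $\mathbb C$. Let $y_t$ be a multiple of $e^{i\varphi t}$, and put $\zeta=1-e^{-i\varphi}$. Then $w_t=y_t-y_{t-1}=\zeta y_t$ and $\tilde x_t=(1+\mu\zeta)y_t$, so
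$$\mu w_t-w_{t+1}=K(\varphi)\tilde x_t,\qquad K(\varphi)=\frac{|\zeta|^2-\gamma\zeta}{1+\mu\zeta}.\tag{5}$$
For $\varphi\in\{\omega,\Omega\}$ we have $\gamma\le\varphi^2$, and hence $K(\varphi)=\varphi^2+O(\varphi^3)$. Write $K(\omega)=k_1+ik_2$, so that $k_2=O(\omega^3)$.

Fix a smooth function $\psi$ that is supported in $[1/2,2]$ and equals $1$ near $1$. On $\mathbb C^2$, define
$$f(\xi_1,\xi_2)=\frac{k_1}2|\xi_1|^2+\frac{\Omega^2}2|\xi_2|^2+\frac{k_2}n\,\psi(|\xi_1|)\,\psi(n^2|\xi_2|)\,\sin(n\arg\xi_1-\arg\xi_2).$$
This is smooth, because $n$ is an integer and the last term vanishes near $\{\xi_1\xi_2=0\}$.

In the last term, each derivative in $\xi_1$ costs a factor $O(n)$, and each derivative in $\xi_2$ costs $O(n^2)$. Its second derivative along $(v_1,v_2)$ is therefore
$$O\!\left(\frac{\omega^3}n\,(n|v_1|+n^2|v_2|)^2\right)=O(\Omega)\,\big(\omega^2|v_1|^2+\Omega^2|v_2|^2\big).$$
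For small $c_0$, the Hessian of $f$ thus lies between $0.99$ and $1.01$ times $\mathrm{diag}(\omega^2I_2,\Omega^2I_2)$. In particular, its eigenvalues lie in $[\eta\lambda,H]$. The minimizer of $f$ is $0$.

**Step 2: the orbit.** Let $X_t=(e^{i\omega t},\,n^{-2}e^{i\Omega t})$. At $X_t$, the argument of the sine is $0$ modulo $2\pi$. Since the gradient of $\arg\xi$ is $i\xi/|\xi|^2$,
$$\nabla f(X_t)=\big(K(\omega)X_{t,1},\ (\Omega^2-in^3k_2)X_{t,2}\big).$$
Put $r=(\Omega^2-in^3k_2)/K(\Omega)=1+O(\Omega)$, and set
$$x_t=X_t,\qquad \tilde x_t=(X_{t,1},\,rX_{t,2}),\qquad a_t=(0,\,(r-1)X_{t,2}),\qquad b_t=0 .$$
Define $y_t,w_t$ in each plane as in Step 1. By (5), equations (1) hold with $\eta F=f$.

We have $\|a_t\|=O(\Omega/n^2)=O(\omega/n)$. The first component of $P_t=a_t+u_t$ has modulus $|e^{i\omega}-1|\ge\omega/2$. Hence $\|a_{t+1}\|\le q\|P_t\|$ when $C_1$ is large enough.

**Step 3: reaching the orbit from zero initialization.** Add a real coordinate, and let $\eta F=f(\xi_1,\xi_2)+h\xi_3^2/2$ with $h\in[\eta\lambda,H]$. Start at $x_0=(0,0,\Lambda)$, and make no compression error in the new coordinate.

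That coordinate of $P_t$ equals $\Lambda U_t(h)$. By (1) and (2), $U_t$ is a polynomial with leading term $(-(1+\mu)h)^{t+1}$. Since $\eta\lambda<H$, we can choose $h$ outside a countable set so that the numbers $U_t(h)$ are nonzero and pairwise distinct.

In $\mathbb C^2$, we have $y_1=w_1=0$. Since $f$ is strongly convex, $\nabla f$ is onto. By (1), we can therefore choose $a_1$ to produce any $w_2$, and then $a_2$ to produce any $w_3$. Choose them so that $(y_3,w_3)=(w_2+w_3,w_3)$ has its value from Step 2. For $t\ge3$, take $a_t$ from Step 2. The inequality $\|a_{t+1}\|\le q\|P_t\|$ holds for $t\le2$ when $\Lambda$ is large, and for $t\ge3$ by Step 2.

Define $\mathcal C(P_t)=P_t-a_{t+1}$, and let $\mathcal C$ be the identity elsewhere. The $P_t$ have distinct last coordinates, so this is a well-defined $\delta$-approximate compressor.

The server's input $P_t-a_{t+1}$ has the same last coordinate as $P_t$. Either it is not among the $P_s$, or it equals $P_t$ and $a_{t+1}=0$. In both cases it is transmitted unchanged, so $b_t=0$ throughout. Algorithm 1 thus follows the constructed trajectory, on which $\|x_t\|\ge1$ for $t\ge3$. ∎

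## C Proof of Theorem 1

**Lower bound.** Let $\alpha=1-\rho(\eta,\mu)>0$. Lemma 2 gives $H<2$ and $\alpha\le\sqrt{2/\kappa}$. This suffices when $q^2\kappa\le1/c_1$. Otherwise $\eta\lambda\le c_1q^2H$, and Proposition 1 forces $\gamma>c_1q^2H$. Lemma 2 then also gives $\alpha\le2/(c_1q^2\kappa)$.

**Upper bound.** We use the standard potential for Nesterov's method [18], keeping a negative term that is usually discarded. Take $c$ small, so that $H=2\kappa\theta^2\le1/2$ and $\theta\le1/10$. Define
$$\epsilon_t=a_t+b_t,\qquad z_t=\theta y_t+(1-\theta)w_t,\qquad V_t=\eta F(y_t)+\tfrac12\|z_t\|^2 .$$
Since $y_{t+1}-x_t=\epsilon_t-\eta g_t$, smoothness and strong convexity give
$$F(y_{t+1})\le F(x_t)+\langle g_t,y_{t+1}-x_t\rangle+L\|\epsilon_t\|^2+L\|\eta g_t\|^2,$$
$$F(x_t)\le(1-\theta)\big[F(y_t)+\langle g_t,x_t-y_t\rangle\big]+\theta\big[\langle g_t,x_t\rangle-\tfrac\lambda2\|x_t\|^2\big].$$
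Add these and multiply by $\eta$. The inner products sum to $\eta\langle g_t,z_{t+1}\rangle$. With $\bar z_t=\theta y_t+\mu w_t=z_{t+1}+\eta g_t$, this equals $\frac12(\|\bar z_t\|^2-\|z_{t+1}\|^2-\|\eta g_t\|^2)$. As $H\le1/2$,
$$V_{t+1}\le(1-\theta)\eta F(y_t)+\tfrac12\|\bar z_t\|^2-\theta^3\|x_t\|^2+H\|\epsilon_t\|^2 .$$

The choice of $\mu$ gives $\bar z_t=(1-\theta)z_t+\theta(\theta\tilde x_t)$ and $z_t-\theta\tilde x_t=\mu w_t$. Therefore
$$\|\bar z_t\|^2=(1-\theta)\|z_t\|^2+\theta^3\|\tilde x_t\|^2-\theta(1-\theta)\mu^2\|w_t\|^2 .$$
Using $\frac12\|\tilde x_t\|^2\le\|x_t\|^2+\|\epsilon_t\|^2$, $\;\theta^3\le H$ and $(1-\theta)\mu^2\ge\frac12$, we get
$$V_{t+1}\le(1-\theta)V_t-\tfrac\theta4\|w_t\|^2+2H\|\epsilon_t\|^2 .\tag{6}$$

Fix $T$ and let $N(v)^2=\sum_{t=0}^T(1-\theta)^{-t}\|v_t\|^2$. Delaying a sequence by one step multiplies $N$ by at most $s=(1-\theta)^{-1/2}\le2$. By (2) and (3),
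$$N(a)\le qsN(a)+4qN(w),\qquad N(b)\le qsN(b)+3qN(a)+4qN(w).$$
For small $c$, we have $qs\le(1+\sqrt{1-\delta_0})/2$. Hence $N(\epsilon)\le C_0qN(w)$, where $C_0$ depends only on $\delta_0$. Decreasing $c$ if necessary,
$$2HC_0^2q^2\le4C_0^2c\,\theta\le\theta/8 .$$
Multiplying (6) by $(1-\theta)^{-t}$ and summing now yields
$$(1-\theta)^{-T}V_{T+1}+\tfrac\theta8N(w)^2\le(1-\theta)V_0 .$$
Finally, $V_t\ge\theta^2\|y_t\|^2$ and $V_0\le2\kappa\theta^2\|x_0\|^2$. So $\|y_t\|^2$, $\|w_t\|^2$ and $\|\epsilon_t\|^2$ are all at most $C\kappa(1-\theta)^t\|x_0\|^2$. The claim follows from (1). ∎

## D Proof of Theorem 2

### D.1 Lower bound

Let $\alpha=1-\rho(\eta,\mu)>0$, and use (4) with $h=H$. The series is analytic near the closed unit disc, and the numerator has no zero there. So the denominator has no zero there either.

Substitute $z=(1-s)/(1+s)$ and put $R=(1+q)/(1-q)$. It follows that
$$\sum_{j=0}^4\beta_js^j=2s(1+Rs)^2\big(\gamma+(2-\gamma)s\big)+H(1+s)^2(1-s)\big(1+(3-2\gamma)s\big)\tag{7}$$
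has all its roots in $\operatorname{Re}s<0$. Its degree is four because $z=-1$ is not a zero, and $\beta_0=H>0$. The Routh–Hurwitz criterion for quartics then requires
$$\beta_1\beta_2\beta_3-\beta_0\beta_3^2-\beta_1^2\beta_4>0.\tag{8}$$

At $\gamma=0$, the coefficients are $(H,\,4H,\,4+2H,\,8R-4H,\,4R^2-3H)$, and the left side of (8) equals
$$64H\big[R(2-R)-(R-1)^2H\big].$$
The left side is a polynomial in $(\gamma,H,R)$, and these range over a bounded set. So it differs from this value by at most $C\gamma$. With $\chi=R(2-R)=1-(R-1)^2$, we obtain
$$H^2-\chi H(1+H)\le C\gamma,\qquad \chi=\frac{9(1+q)}{(1-q)^2(1+3q)}\,\nu .\tag{9}$$

Whenever $H^2\le C\gamma$, Lemma 2 gives
$$\alpha^3\le\frac H\kappa\cdot\frac{2H}{\kappa\gamma}\le \frac{2C}{\kappa^{2}} .$$
If $\nu\le0$, then (9) gives both $H^2\le C\gamma$ and $|\nu|H\le C\gamma$. Hence $1/\alpha\ge c\max\{\kappa^{2/3},|\nu|\kappa\}$.

If $\nu>0$, there are two cases. When $H\le6\chi$, Lemma 2 gives $\alpha^2\le C\nu/\kappa$. When $H>6\chi$, (9) and $H<2$ give $H^2\le2C\gamma$, so $\alpha\le C\kappa^{-2/3}$.

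### D.2 Upper bound

We may assume $|\nu|\le10^{-3}$. Smaller $\nu$ is covered by Theorem 1. Larger $\nu$ reduces to $\nu=10^{-3}$, since the class of compressors shrinks as $\delta$ grows.

**Parameters.** For a small absolute constant $c$, set
$$H=\begin{cases}c\max\{\kappa^{-1/3},\nu\},&\nu\ge0,\\ c\min\{\kappa^{-1/3},(\nu^2\kappa)^{-1}\},&\nu<0,\end{cases}\qquad \gamma=\sqrt{H/\kappa}.$$
Then $1/\gamma$ has the order claimed in the Theorem. It therefore suffices to prove
$$\|x_t\|^2\le18(1-\gamma/18)^t\|x_0\|^2.\tag{10}$$

Work in an orthonormal eigenbasis of $\eta\nabla^2F$, and fix one coordinate, with eigenvalue $h\in[\gamma^2,H]$. All sequences below are scalar. We write $o(X)$ for a term bounded by $|X|$ times a factor that tends to $0$ with $c$, uniformly in everything else.

Put $k=\gamma/h+\nu_+$. Since $k\ge(H\kappa)^{-1/2}+\nu_+$, the choice of $H$ gives
$$h=o(1),\qquad h+\nu_-=o(k),\qquad \gamma\le kh\le2\sqrt h.\tag{11}$$
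Write $\Delta X_t=X_{t+1}-X_t$, and define
$$A_t=a_t-\tfrac12w_t,\quad B_t=b_t-\tfrac12w_t,\quad E_t=A_t+B_t,\quad Z_t=A_t^2+B_t^2,\quad D_t=\Delta w_t .$$
By (1), we have $x_t=y_t-\gamma w_t-E_t$. With $\Gamma=\gamma(1-h)$, this gives
$$D_t=-\Gamma w_t-hy_t+hE_t.\tag{12}$$

**Step 1: the compression constraint.** Let
$$S_t=9(a_{t+1}^2+b_{t+1}^2)-(1-9\nu)(P_t^2+\tilde P_t^2).$$
Since $1-9\nu=9q^2$, (3) shows that the sum of $S_t$ over all coordinates is nonpositive.

By (2), $P_t=\frac32w_t+\pi_t$ and $\tilde P_t=\frac32w_t+\tilde\pi_t$, where
$$\pi_t=A_t+(1+\mu)D_t,\qquad \tilde\pi_t=A_t+B_t-A_{t+1}+(\tfrac12+\mu)D_t .$$
Put $Q_t=(\frac94-3\mu)w_t^2+w_t(12A_t+9B_t)$. Expand $S_t$ using $w_tA_{t+1}=w_{t+1}A_{t+1}-D_tA_{t+1}$ and $2w_tD_t=\Delta(w_t^2)-D_t^2$. The result is the identity
$$S_t=\Delta Q_t+6w_tE_t+9Z_{t+1}-\pi_t^2-\tilde\pi_t^2-3D_tA_{t+1}+(\tfrac94+3\mu)D_t^2+9\nu(P_t^2+\tilde P_t^2).$$
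We have $A_t^2+(A_t+B_t-A_{t+1})^2\le4Z_t+3Z_{t+1}$. Young's inequality therefore gives
$$\pi_t^2+\tilde\pi_t^2+3|D_tA_{t+1}|\le4.1Z_t+3.1Z_{t+1}+CD_t^2,$$
$$9\nu(P_t^2+\tilde P_t^2)\ge(20\nu_+-81\nu_-)w_t^2-18|\nu|(\pi_t^2+\tilde\pi_t^2).$$
As $|\nu|\le10^{-3}$, we conclude that
$$S_t\ge\Delta(Q_t+5.8Z_t)+6w_tE_t+(20\nu_+-81\nu_-)w_t^2+1.6Z_t-CD_t^2,\tag{13}$$
where $C$ is absolute.

**Step 2: two energy identities.** Let $G_t=w_t^2/h+y_t(y_t-w_t)$ and $J_t=(y_t-w_t)w_t$. From $y_{t+1}=y_t+w_{t+1}$ alone,
$$\Delta G_t=(2w_t+D_t)(D_t/h+y_t),\qquad \Delta J_t=w_t^2+y_tD_t.\tag{14}$$
Substituting (12) into the first identity gives
$$6w_tE_t=3\Delta G_t+\frac{3\Gamma(2-\Gamma)}hw_t^2-3\Gamma w_t(y_t-E_t)-3D_tE_t.\tag{15}$$

Let $\mathcal D_t=k(w_t^2+hy_t^2)+Z_t$. By (11), (12) and $\gamma^2\le h$,
$$D_t^2\le3h(w_t^2+hy_t^2)+6h^2Z_t=o(\mathcal D_t),\qquad (\gamma^2+\nu_-)w_t^2=o(\mathcal D_t).$$
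As $E_t^2\le2\mathcal D_t$, the terms $D_tE_t$ and $\Gamma w_tE_t$ are also $o(\mathcal D_t)$. So are
$$\Gamma|w_ty_t|\le kh|w_ty_t|\le\sqrt h\,\mathcal D_t\qquad\text{and}\qquad kh|y_tE_t|\le\sqrt{2kh}\,\mathcal D_t .$$
For small $c$, we have $3\Gamma(2-\Gamma)/h+20\nu_+\ge5k$. Thus (13) and (15) give
$$S_t\ge\Delta(Q_t+5.8Z_t+3G_t)+5kw_t^2+1.6Z_t-o(\mathcal D_t).$$
The second identity in (14), together with (12) and $\Gamma\le\sqrt h$, gives
$$k\Delta J_t\le\tfrac32kw_t^2-\tfrac12khy_t^2+o(\mathcal D_t).$$
Put $W_t=Q_t+5.8Z_t+3G_t+kJ_t$. For small $c$, the last two inequalities imply
$$S_t\ge\Delta W_t+\mathcal D_t/3.\tag{16}$$

**Step 3: contraction.** Let $N_t=w_t^2/h+y_t^2+Z_t$. The terms $Q_t$, $y_tw_t$ and $kw_t^2$ are $o(N_t)$. By (11), $k|y_tw_t|\le w_t^2/h+y_t^2$. Hence $N_t\le W_t\le6N_t$. Also $\mathcal D_t\ge\gamma N_t$, since $kh\ge\gamma$.

Summing (16) over coordinates gives $\sum W_{t+1}\le(1-\gamma/18)\sum W_t$. In each coordinate, $W_0=3x_0^2$ and $x_t^2\le6N_t$. This proves (10). ∎

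## E Proof of Proposition 2

With Polyak's momentum, the factor $1+\mu-\mu z$ in (4) becomes $1$. The proof of Lemma 2 now has $s_1s_2=h$ and $s_1+s_2=\gamma+h$, again without cancellation. It gives $H<4$ and $\alpha\le2H/(\kappa\gamma)$.

In (7), the second summand becomes $H(1+s)^3(1-s)$. At $\gamma=0$, the coefficients are $(H,\,2H,\,4,\,8R-2H,\,4R^2-H)$, and the left side of (8) equals
$$-64R(R-1)H-16(R-1)^2H^2 .$$
Since $R-1\ge2q$, the argument of Appendix D.1 gives $\gamma\ge cqH$. Hence $\alpha\le C/(q\kappa)$. ∎

## F Proof of Theorem 3

All constants in this proof are absolute. Let $\alpha=1-\rho(\eta,\mu)>0$. On an isotropic quadratic started at the all-ones vector, the sign compressor is exact, so Lemma 2 applies.

Fix a small $\varepsilon>0$. We may assume $\kappa\ge1/\varepsilon$, since $\tau\ge1$. Put $h_1=\varepsilon H$ and $h_2=H/\kappa\le h_1$. If $\gamma>h_1/4$ or $\gamma<h_2/\varepsilon$, Lemma 2 gives $\alpha\le8/(\varepsilon\kappa)$. It remains to rule out
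$$h_2/\varepsilon\le\gamma\le h_1/4.\tag{17}$$

**The instance.** In a block of size $d_b\ge4$, let group 1 consist of $\lfloor d_b/4\rfloor$ coordinates, and group 2 of the rest. Their proportions satisfy $\beta_1\in[1/7,1/4]$ and $\beta_2=1-\beta_1$. Give group 1 curvature $h_1/\eta$ and a common positive initial value. Give all other coordinates curvature $\lambda$ and initial value $0$.

The other blocks remain at zero, and coordinates within a group remain equal. The compressor is idempotent, so $b_t=0$. Let
$$s_t=\beta_1|P_{t,1}|+\beta_2|P_{t,2}|$$
be the transmitted scale. In either group, the step $v_t=x_{t+1}-x_t$ satisfies $|v_t|=s_t$. Moreover, $|P_t|\le7s_t$ and $|a_{t+1}|=\big||P_t|-s_t\big|\le6s_t$.

Since $x_t$ decays geometrically and $\mu<1$, all the sequences decay geometrically. From now on, norms and inner products are those of scalar sequences in $\ell_2(t\ge0)$. As $s_0>0$, we can rescale $x_0$ so that $\|s\|=1$. Then $\|a\|\le6$ and $\|u\|\le13$ in both groups.

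**A conservation law.** By the definition of $s_t$,
$$\sum_j\beta_ja_{t+1,j}^2=\sum_j\beta_j(a_{t,j}+u_{t,j})^2-s_t^2 .$$
Summing over $t$ gives
$$1=\sum_{j=1}^2\beta_j\big(2\langle a_{\cdot,j},u_{\cdot,j}\rangle+\|u_{\cdot,j}\|^2\big).\tag{18}$$

**Estimates in one group.** Drop the group index, and put $D_t=w_{t+1}-w_t$ and $\Gamma=\gamma+\mu h=O(\varepsilon)$. By (1) and (2),
$$D_t+hy_t=ha_t-\Gamma w_t,\qquad u_t=w_t+(1+\mu)D_t.\tag{19}$$
Since $\langle w,D\rangle=-\frac12\|D\|^2$, we have $\|u\|^2=\|w\|^2+\mu(1+\mu)\|D\|^2$. So $\|w\|\le13$ and $\|D\|\le26$.

Summing the second identity in (14) gives $\langle y,D\rangle=-\|w\|^2$. Pairing the first equation in (19) with $D$ then yields
$$(1-\Gamma/2)\|D\|^2=h\|w\|^2+h\langle a,D\rangle=O(\varepsilon).$$
In particular, $\|u-w\|=O(\sqrt\varepsilon)$.

Next, $u_t=v_t+a_{t+1}-a_t$. Summation by parts gives
$$\langle w,u\rangle=\langle w,v\rangle-\sum_tD_ta_{t+1}\le\|w\|+O(\sqrt\varepsilon).$$
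It follows that $\|w\|^2\le1+O(\sqrt\varepsilon)$.

Finally, summing the first identity in (14) and using (19) gives
$$y_0^2+2\langle a,w\rangle+\langle a,D\rangle=\frac\Gamma h\Big(2\|w\|^2-\tfrac12\|D\|^2\Big).\tag{20}$$

**Contradiction.** In group 1, (17) gives $\Gamma/h\le5/4$. By (20),
$$2\langle a,u\rangle+\|u\|^2\le\tfrac72\|w\|^2+O(\sqrt\varepsilon)\le\tfrac72+O(\sqrt\varepsilon).$$
In group 2, we have $y_0=0$ and $\Gamma/h\ge1/\varepsilon$. There (20) gives $\|w\|^2=O(\varepsilon)$, so $\|u\|=O(\sqrt\varepsilon)$.

Substituting both estimates into (18), and using $\beta_1\le1/4$, we obtain $1\le\frac78+O(\sqrt\varepsilon)$. This is false for small $\varepsilon$, so (17) cannot hold. ∎
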